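# Threshold Policies for Multi-Attribute Search with Expectation-Monotonic Values: A Short Proof

Claude

*Autonomous unpublished manuscript*

We revisit the finite search problem of Lim, Bearden, and Smith, in which a decision maker (DM) meets options one at a time and pays to learn their independent attributes in a fixed order. Those authors showed that a policy with two thresholds at each intermediate attribute is optimal when the value function is expectation-monotonic. We give a short proof of this theorem for any numbers of options, attributes, and selections, and for any attribute distributions under which the expected values are finite. The proof compares the advantage of inspecting over rejecting with the advantage of inspecting over selecting, and expresses the thresholds as suprema of these two quantities. We then treat separable value functions and check the formulas on a hiring example.

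*Key words:* sequential search; multiattribute options; threshold policy

## 1. Introduction

This paper concerns a DM who must decide how much to learn about each of a sequence of options before taking it or giving it up for good. A buyer of a used car, for instance, may read the service record, then take a test drive, and then hire a mechanic. After each step she can buy, walk away, or pay for the next step. It is natural to walk away when the estimated value is low, buy when it is high, and keep inspecting in between. Lim et al. (2006, Proposition 1) proved that such a rule is optimal in a finite search with independent attributes, provided that the value function is *expectation-monotonic*. This means that a common new observation never reverses the ranking of two partial descriptions of an option.¹

Rules of this kind have a long history. MacQueen (1964) obtained thresholds for a search with two levels of evaluation, and McCardle (1985) did so for a firm studying a new technology. The usual method is to carry a property of the optimal value function through the dynamic programming recursion. Smith and McCardle (2002) give a general account of this method, and Ulu and Smith (2009) apply it to technology adoption. Lim et al. likewise establish two monotonicity lemmas by separate inductions, in which one history mirrors the decisions made at another. They then rule out three kinds of departure from a threshold rule, comparing two modified policies for each.

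We work with complete inspection plans instead. Writing a value as an optimum over fixed plans is an old device, used by Arrow et al. (1949) to study stopping regions in sequential testing. Kleinberg et al. (2016) similarly define reservation values through policies that inspect at least once more. The idea of using the same plan at two histories is the mirroring idea of Lim et al., and the two monotonicity facts behind our Lemma 1 are the content of their Lemmas 3 and 4.

Our contribution consists of two simplifications. First, once the advantages of inspection are written in terms of plans, both monotonicity facts follow from the sign of a coefficient, which removes the two inductions. Second, we define the thresholds directly as suprema of these advantages. This removes the policy modifications, and it settles ties at the thresholds without a continuity argument. The only outside result used is the finite-horizon principle of optimality, on which the original proof also relies.

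Section 2 states the problem and the theorem and constructs the thresholds. Section 3 treats separable value functions, Section 4 gives a numerical illustration, and Section 5 concludes. The proof of the theorem consists of Section 2.3 and the Appendix.

¹ Statements and numbering refer to the manuscript version of Lim et al., titled *Sequential Search with Multi-Attribute Options*. The abstract of the journal version states the result for separable value functions, which are a special case. Smith et al. (2007) also consider general value functions. We have not had access to that text, and our comparison does not cover it.

## 2. Search Problem Properties and Thresholds

We recall the Sequential Multi-Attribute Option Search Problem (SMOSP) in Section 2.1, state the theorem in Section 2.2, and construct the thresholds in Section 2.3.

### 2.1. SMOSP Problem Statement

Options $n=1,\ldots,N$ arrive in order, and at most $H$ of them may be selected. Option $n$ has attributes $X_{n,1},\ldots,X_{n,K}$, with $X_{n,k}$ taking values in $\Omega_{n,k}$, and is worth $f(X_{n,1},\ldots,X_{n,K})$. All attributes are independent and have known distributions. They can be inspected only in the listed order, at finite costs $c_{n,1},\ldots,c_{n,K}$. Selecting an option without any inspection costs $c_{n,0}$, which may be $+\infty$. Selection and rejection are final.

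When the search ends with $h$ options selected, the DM receives a finite status quo reward $v^h_{N+1}$. She may end the search at any time. She maximizes the expected total of the selected values and the status quo reward, less costs.

A *history* of length $k$ is a vector $x\in\Omega_{n,1}\times\cdots\times\Omega_{n,k}$. Its expected value is

$$E^f_n(x)=E[f(x,X_{n,k+1},\ldots,X_{n,K})],$$

and we write $E^f_n$ when $k=0$. As is implicit in the model, $f$ is measurable and these expectations exist and are finite. The function $f$ is *expectation-monotonic* if

$$E^f_n(x)\ge E^f_n(y)\quad\Longrightarrow\quad E^f_n(x,z)\ge E^f_n(y,z) \tag{1}$$

for every $n$, all histories $x,y$ of a common length $k\in\{1,\ldots,K-1\}$, and every $z\in\Omega_{n,k+1}$.

### 2.2. Threshold Policy Definition

Let $v^h_n$ be the optimal expected future reward on reaching option $n$ with $h$ options selected, so that $v^H_n=v^H_{N+1}$. For $h<H$, the opportunity cost of selecting option $n$ is

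$$\theta^h_n=v^h_{n+1}-v^{h+1}_{n+1}.$$

The policy of Lim et al. acts as follows at option $n$, given $h<H$ selections and a history $x$ of length $k$. In every rule, a selection raises the count to $h+1$.

**Threshold Policy (TP)**

- **Rule 1** ($k=K$): Select if $E^f_n(x)\ge\theta^h_n$, and reject otherwise.
- **Rule 2** ($1\le k<K$): For thresholds $\beta^h_{n,k}\le\alpha^h_{n,k}$, select if $E^f_n(x)\ge\alpha^h_{n,k}$, reject if $E^f_n(x)<\beta^h_{n,k}$, and otherwise inspect attribute $k+1$.
- **Rule 3** ($k=0$): Ending the search, rejecting, and selecting are worth $v^h_{N+1}$, $v^h_{n+1}$, and $E^f_n-c_{n,0}+v^{h+1}_{n+1}$, respectively. Inspect the first attribute if doing so is worth more than all three. Otherwise take the best of the three.

As in Lim et al., thresholds may be infinite, which covers cases where one always inspects.

**Proposition 1** (Lim, Bearden, and Smith). *In the SMOSP of Section 2.1 with $f$ expectation-monotonic, the thresholds can be chosen so that TP is optimal.*

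The proof is given in the Appendix. It uses the *principle of optimality* in the following form (see, e.g., Puterman 1994, Chapter 4). Define the value of an action as the best expected future reward obtainable by starting with it. With a finite horizon, finitely many actions, and integrable rewards, a policy that always takes an action of largest value is optimal. We call such an action *optimal*. This principle does not depend on (1) and says nothing about thresholds.

### 2.3. Construction of the Thresholds

Fix $n$, $h<H$, and $k\in\{1,\ldots,K-1\}$, and let $x$ and $y$ range over histories of length $k$. Put

$$\theta=\theta^h_n,\qquad Z=(X_{n,k+1},\ldots,X_{n,K}),\qquad F_x=f(x,Z)-\theta.$$

Measure rewards relative to $v^h_{n+1}$. Then rejecting at $x$ is worth $0$, and selecting is worth

$$m(x)=E[F_x]=E^f_n(x)-\theta.$$

Ending the search needs no separate treatment, because the DM can reject and then end it.

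A *plan* inspects attribute $k+1$ and then continues until the option is selected or rejected, basing each decision on the coordinates of $Z$ seen so far. It determines an indicator $A\in\{0,1\}$ of selection and a total further inspection cost $C$, both functions of $Z$.

The set of plans does not depend on $x$. By independence, neither do the distribution of $Z$ and the optimal rewards from later options. A plan used at $x$ and followed by optimal search is therefore worth $E[AF_x-C]$. Hence the advantages of inspecting over rejecting and over selecting are, respectively,

$$R(x)=\sup_{\text{plans}}E[AF_x-C],\qquad S(x)=\sup_{\text{plans}}E[(A-1)F_x-C]. \tag{2}$$

Both are finite, and

$$m(x)=R(x)-S(x). \tag{3}$$

Inspection is optimal exactly when $R(x)\ge0$ and $S(x)\ge0$. It is the only optimal action on the set

$$I=\{y: R(y)>0\text{ and }S(y)>0\}.$$

Our thresholds are

$$\alpha^h_{n,k}=\theta+a,\qquad \beta^h_{n,k}=\theta-b,\qquad\text{where}\quad a=\sup_{y\in I}R(y),\quad b=\sup_{y\in I}S(y), \tag{4}$$

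with $a=b=0$ if $I$ is empty.

**Example 1.** One might instead try the infimum and supremum of $E^f_n$ over $I$ as thresholds, but this can fail. Take $N=H=1$, $K=2$, zero status quo rewards, $f(x_1,x_2)=x_1+x_2$, and $c_{1,2}=1$. Let the two attributes be uniform on $\{-3,0,3\}$ and $\{-4,4\}$. At $x=-3,0,3$ we have $R(x)=-\tfrac12,1,\tfrac52$, and $S(x)=R(-x)$. Thus $I=\{0\}$. Setting both thresholds to $0$ would select at $x=0$, where inspection is strictly better. Formula (4) gives the thresholds $-1$ and $1$, which are optimal.

## 3. Special Case: Separable Reward Function

Suppose that $f(x_1,\ldots,x_K)=\sum_i g_i(x_i)$. Then (1) holds, because appending a common outcome leaves $E^f_n(x)-E^f_n(y)$ unchanged. In the notation of Section 2.3, $F_x=m(x)+Y$, where

$$Y=\sum_{i>k}\bigl(g_i(X_{n,i})-E[g_i(X_{n,i})]\bigr).$$

Thus $R(x)=r(m(x))$ and $S(x)=s(m(x))$, where for real $t$

$$r(t)=\sup_{\text{plans}}E[A(t+Y)-C],\qquad s(t)=r(t)-t.$$

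The next statement recovers Proposition 2 of Lim et al., which was given for sums of attributes with continuous densities and $H=1$.

**Proposition 2.** *Let $f$ be separable, let the inspection costs be nonnegative, and let $c_{n,k+1}>0$. If $r(0)\le0$, then $\alpha^h_{n,k}=\beta^h_{n,k}=\theta$ are optimal thresholds. Otherwise $r$ has a unique zero $t_L<0$, $s$ has a unique zero $t_U>0$, and $\beta^h_{n,k}=\theta+t_L$ and $\alpha^h_{n,k}=\theta+t_U$ are optimal thresholds.*

*Proof.* The finite functions $r$ and $s$ are suprema of affine functions with slopes in $[0,1]$ and $[-1,0]$, respectively. Both are therefore convex and continuous, $r$ is nondecreasing, and $s$ is nonincreasing. Also $r(0)=s(0)$.

If $r(0)\le0$, then $r(t)\le0$ for $t<0$ and $s(t)\le0$ for $t\ge0$. So rejection is optimal when $m(x)<0$, and selection is optimal when $m(x)\ge0$.

Now let $r(0)>0$. Since $C\ge c_{n,k+1}$,

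$$r(t)\le E[\max\{t+Y,0\}]-c_{n,k+1},\qquad s(t)\le E[\max\{-t-Y,0\}]-c_{n,k+1}.$$

By dominated convergence, $r$ is negative far to the left and $s$ is negative far to the right. Zeros $t_L<0<t_U$ therefore exist. They are unique because a convex function with two zeros is nonnegative outside the interval between them.

On $[t_L,t_U]$ both functions are nonnegative, so inspection is optimal. For $t<t_L$ we have $t<0$ and $r(t)\le0$, so rejection is optimal. For $t\ge t_U$ we have $t>0$ and $s(t)\le0$, so selection is optimal. □

## 4. Case Study: The Last Applicant

We apply (4) to a hiring problem from Lim et al. There is one position, and an applicant is worth the sum of two independent scores, each uniform on $[0,100]$. The second score costs $5$ to learn. Keeping the incumbent is worth $120$, so $\theta=120$ at the last applicant.

Given a first score $x$, the best plan hires exactly when $F_x\ge0$. For $x<20$ this gives $R(x)=-5$, and for $20\le x\le100$ it gives

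$$R(x)=\frac{(x-20)^2}{200}-5,\qquad S(x)=\frac{(120-x)^2}{200}-5.$$

Hence $I=(20+\sqrt{1000},\,120-\sqrt{1000})$ and $a=b=50-\sqrt{1000}$. Since $E^f_N(x)=x+50$, the cutoffs on the first score are $70-b\approx51.6228$ and $70+a\approx88.3772$. These agree with the row $n=5$ of Table 4 in Lim et al.

## 5. Concluding Remarks

Expectation-monotonicity enters the proof of Proposition 1 only once. It ensures that of any two histories of the same length, one is at least as good as the other whatever the remaining attributes turn out to be. No history can then strictly exceed another in both advantages of inspection, and this fact together with $m=R-S$ yields the thresholds.

Formula (4) identifies optimal thresholds but does not by itself speed up their computation. In general, $R$, $S$, and $v^h_n$ must still be evaluated, for example by the dynamic program of Lim et al.

## Appendix. Lemma and Proof of TP Optimality

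We use the notation of Section 2.3.

**Lemma 1.** *If $f$ is expectation-monotonic, then any two histories $x,y$ of length $k$ satisfy $R(x)\ge R(y)$ or $S(x)\ge S(y)$.*

*Proof.* Suppose that $m(x)\ge m(y)$. Append the coordinates of $Z$ to both histories, one at a time. By (1) the ranking is preserved, so $F_x\ge F_y$ for every value of $Z$. Since $A\ge0$, (2) gives $R(x)\ge R(y)$.

If instead $m(x)<m(y)$, then $F_x\le F_y$ in the same way. Since $A-1\le0$, (2) gives $S(x)\ge S(y)$. □

**Proof of Proposition 1.** Rules 1 and 3 take optimal actions by their definitions. By the principle of optimality, it suffices to show that Rule 2 does so with the thresholds (4). That rule selects if $m(x)\ge a$, rejects if $m(x)<-b$, and otherwise inspects.

At any $x\notin I$, the better of selection and rejection is optimal, and the sign of $m(x)$ tells which it is. This settles the case $I=\emptyset$. Assume now that $I\ne\emptyset$, so that $a,b\in(0,\infty]$.

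*When Rule 2 selects or rejects.* By (3) and (4), every $y\in I$ satisfies

$$-b\le -S(y)<m(y)<R(y)\le a.$$

So if $m(x)\ge a$, then $x\notin I$ and $m(x)>0$, and selection is optimal. If $m(x)<-b$, then $x\notin I$ and $m(x)<0$, and rejection is optimal.

*When Rule 2 inspects.* Here $-b\le m(x)<a$. If $S(x)<0$, then $S(x)<S(y)$ for all $y\in I$. Lemma 1 then gives $R(x)\ge R(y)$ for all $y\in I$, and so

$$m(x)=R(x)-S(x)>R(x)\ge a,$$

a contradiction. Likewise, if $R(x)<0$, then Lemma 1 gives $S(x)\ge b$, and so $m(x)<-S(x)\le-b$, again a contradiction. Thus $R(x)\ge0$ and $S(x)\ge0$, and inspection is optimal. □
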